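# The Sharp Constants 3/2 and 3 − √3 for Cost-Preserving Unsplittable Flows on Common-Point Cells with Nearly Equal Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Goemans conjectured that a fractional single-source flow can be made unsplittable at no extra cost while overloading no arc by more than the largest demand. After the conjecture was refuted, Nikolenko isolated the class of *common-point cells*: interval systems through a common arc, with a cost that counts the terminals taking their short path. He found a cell forcing the constant $1.28249\ldots$ and conjectured that the supremum over the class is $4/3$. We disprove this conjecture and find the exact supremum in the limit of nearly equal demands. Demands are normalized so that the largest is $1$, and their *spread* is $\rho=\big(\max_i(1-d_i)\cdot\sum_i(1-d_i)\big)^{1/2}$.

*Lower bound:* a recursive folding of interval systems gives cells whose critical constants tend to $3/2$ while $\rho\to0$. For exactly equal demands the constant is at most $1$.

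*Upper bound:* every cell with $\rho\le\frac12$ has a cost-preserving routing of overload at most $\frac32+5\rho$, whatever its intervals, its shares and its number of terminals. More precisely, if $\tau$ is the amount by which the sum of the shares falls short of an integer, the sharp constant as $\rho\to0$ is $1+\tau/2$.

*Cells without nesting:* if no interval is strictly nested in another, the sharp constant as $\rho\to0$ is $3-\sqrt3=1.26794\ldots$. The extremal instances are planar and use two demand values.

The upper bounds are proved only for the counting cost and for small spread. The supremum over all cells remains open.

## 1 Introduction

In the *single-source unsplittable flow* problem we are given an acyclic digraph with a source $s$, terminals $t_1,\dots,t_k$ with demands $d_i>0$, nonnegative arc costs $\mathbf c$, and a fractional flow $\mathbf x$ meeting the demands. A *routing* serves each terminal along one path and has arc loads $\mathbf y$. We ask for which $C$ there is always a routing with
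$$\mathbf c^{\mathsf T}\mathbf y\le \mathbf c^{\mathsf T}\mathbf x,\qquad y_a\le x_a+C\,d_{\max}\quad\text{on every arc } a .$$
Without the cost constraint, $C=1$ suffices by the theorem of Dinitz, Garg and Goemans [3]. With it, $C=1$ suffices for equal demands by flow integrality. Goemans conjectured that it always suffices, and Rybin [14] found a counterexample in July 2026.

Nikolenko [12, 13] raised the lower bound to $1.1397\ldots$ and then to $1.28249\ldots$. His instances are all *common-point cells* (Section 3). In a cell, one rounds a vector of shares $\mathbf f\in[0,1]^k$ to a $0/1$ vector without decreasing its sum, while keeping the demand-weighted error small on the prefixes of two orders. Let $C^\star$ be the smallest overload of a cost-preserving routing of a cell, and let $C_{\rm cls}$ be the supremum of $C^\star$ over all cells. Conjecture 1.1 of [13] states that $C_{\rm cls}=4/3$. That paper also proves a ceiling of $3/2$ on cells with $\sum_i f_i\ge k-2$, but its records lie outside this family, and no matching lower bound is given there.

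We show that the conjecture is false, and we give a ceiling that meets the new lower bound. Normalize $d_{\max}=1$. Two parameters of a cell enter the results, its *spread* and its *rank gap*:
$$\rho=\sqrt{\max_i(1-d_i)\cdot\sum_i(1-d_i)},\qquad \tau=\Big\lceil\sum_i f_i\Big\rceil-\sum_i f_i\in[0,1).$$
For example, $\rho\to0$ whenever all demands lie within $o(k^{-1/2})$ of the largest one.

**1. The class supremum is at least 3/2.** For every $\tau$ we construct cells of rank gap $\tau$ with
$$\rho\to0\qquad\text{and}\qquad C^\star\to1+\tfrac\tau2\qquad\text{(Theorem 4.1).}$$
Hence $C_{\rm cls}\ge\frac32$, and every universal constant $C$ is at least $\frac32$.

**2. A matching ceiling for nearly equal demands.** Every cell with $\rho\le\frac12$ satisfies
$$C^\star\le 1+\tfrac\tau2+5\rho\qquad\text{(Theorem 5.1).}$$
Thus the worst-case constant on cells is at most $1$ at $\rho=0$, but tends to exactly $\frac32$ as $\rho\downarrow0$. The deletion stars of [13] cannot prove this ceiling: on our extremal family they give only $2-o(1)$ (Proposition 4.4).

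**3. A second sharp constant.** Call a cell *proper* if no interval is strictly nested in another, so that its two orders can be taken opposite. Proper cells with $\rho\le\frac12$ satisfy $C^\star\le3-\sqrt3+11\rho$, and the constant $3-\sqrt3$ is best possible (Theorems 6.1 and 6.2). The extremal cells are planar, which raises the planar lower bound of [12] from $1.1397\ldots$ to $1.2679\ldots$.

| Instances covered | Forced as $\rho\to0$ | Ceiling for $\rho\le\frac12$ | Source |
|---|---|---|---|
| cells of rank gap $\tau$ | $1+\tau/2$ | $1+\tau/2+5\rho$ | Thms. 4.1, 5.1 |
| all cells | $3/2$ | $3/2+5\rho$ | Cor. 5.3 |
| proper cells | $3-\sqrt3$ | $3-\sqrt3+11\rho$ | Thms. 6.1, 6.2 |

Table 1: The results. The middle column also bounds the universal constant from below. The ceilings apply only to the stated classes.

**Scope.** We do not determine $C_{\rm cls}$, and we do not show that it is finite. Our ceilings use both the counting cost of a cell and the smallness of $\rho$. In place of the value $4/3$ we propose the following.

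**Conjecture 1.1.** $C_{\rm cls}=\frac32$.

Section 2 reviews related work and Section 3 fixes notation. Sections 4, 5 and 6 prove items 1, 2 and 3, and Section 7 lists open problems. No proof relies on computation.

## 2 Related work

**Additive rounding for unsplittable flows.** Goemans' statement holds when the demands form a divisibility chain [15, 11] and on series-parallel digraphs [10]. On planar digraphs it holds with $C=2$ [18]. Swamy, Traub, Vargas Koch and Zenklusen [16] turn two-sided cost-free error bounds into cost-preserving ones at the price of a factor of two. For general acyclic digraphs, Kumar and Swamy [7] obtain cost-preserving routings with error $O(\log k)\,d_{\max}$; their paper also reports an independent proof by Garg et al. On the negative side, Ge, Xie, Li and Li [5] characterize the counterexamples on Rybin's topology, and Bérczi, Liu, Reis and Tarnawski [1] refute the two-sided conjecture of Morell and Skutella [11].

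**Two-way rounding.** For equal demands, rounding along two orders is Knuth's two-way rounding [6]. Nikolenko [13, Theorem 7.2] uses a min-cost version of it to bound the overload of a common-point system by $1+\sum_i(1-d_i)$, for any costs. That bound is small only when the *total* deviation of the demands is small. Ours allows the total deviation to be arbitrarily large, provided the individual deviations are small enough. For a single order, the relevant results are the chairman assignment theorem [17] and its weighted form [8].

**Borrowed ideas.** Several ingredients below are classical or come from the papers above.

- The class of cells and its reduction to two orders are from [13].
- Giving longer intervals smaller demands at equal cost is already a feature of the examples in [14, 12, 13].
- Forcing a range close to $1$ by sweeping through all fractional parts is the standard lower-bound device for chairman assignment [17].
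- The last step of Theorem 4.1 is a Chvátal–Gomory rounding [2].
- The transfers in Section 5 shift flow so that shared arcs lose load, as the cycle augmentations of [3] do.
- Section 6 uses systematic sampling [9].

## 3 Preliminaries

### 3.1 Interval systems and cells

We follow [13, Section 3]. An *interval system* has a directed spine $s=v_0\to v_1\to\dots\to v_N$, in which arc $e$ goes from $v_e$ to $v_{e+1}$. Terminal $i$ has an interval $[\ell_i,r_i]$ of spine arcs and two exit arcs, $v_{\ell_i}t_i$ (*early*) and $v_{r_i+1}t_i$ (*late*). There are no other arcs, so each terminal has exactly two paths.

The fractional flow sends the *share* $f_i\in[0,1]$ of the demand $d_i\in(0,1]$ along the late path. A routing is a vector $\mathbf z\in\{0,1\}^k$, where $z_i=1$ means late. Its *rank* is $\sum_i z_i$.

For a vector $\mathbf u$ and a set $P$ of terminals, write
$$u(P)=\sum_{i\in P}u_i,\qquad E_P(\mathbf u)=\sum_{i\in P}d_i(u_i-f_i),\qquad T(\mathbf u)=\sum_{i}d_i(u_i-f_i).$$
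The *row* of spine arc $e$ is $R_e=\{i:\ell_i\le e\le r_i\}$. The overload of $\mathbf z$ on that arc is $E_{R_e}(\mathbf z)$, and we put $U(\mathbf z)=\max_eE_{R_e}(\mathbf z)$. An exit arc is never overloaded by more than $1$.

The system is *common-point* if some arc lies in every interval. Let $\pi$ order the terminals by nondecreasing $\ell_i$, and let $\sigma$ order them by nonincreasing $r_i$. Rows up to the common arc are then prefixes of $\pi$, and rows after it are prefixes of $\sigma$.

A *cell* is a common-point system with $\max_i d_i=1$ in which the early exit of terminal $i$ costs $1/d_i$ per unit and all other arcs are free. A routing then costs $k-\sum_i z_i$, and the fractional flow costs $k-\sum_i f_i$. So $\mathbf z$ is *cost-good*, meaning no more expensive than the fractional flow, exactly when its rank is at least
$$m=\Big\lceil\sum_i f_i\Big\rceil=\sum_i f_i+\tau .$$
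The *critical constant* $C^\star$ is the least possible maximum overload of a cost-good routing.

### 3.2 Spread and blocks

Put $\varepsilon_i=1-d_i$ and $\delta=\max_i\varepsilon_i$. Then $\rho^2=\delta\sum_i\varepsilon_i$ and $\delta\le\rho\le\delta\sqrt k$.

**Lemma 3.1 (blocks).** *Any order of the terminals can be cut into consecutive blocks $B_1,\dots,B_b$ such that $\varepsilon(B_j)\le2\rho$ for every $j$ and $(b-1)\delta\le\rho$.*

*Proof.* If $\delta=0$, take one block. Otherwise scan the order and close a block as soon as its $\varepsilon$-sum reaches $\rho$. Every block has sum at most $\rho+\delta\le2\rho$. The first $b-1$ blocks each have sum at least $\rho$, so $(b-1)\rho\le\sum_i\varepsilon_i=\rho^2/\delta$. $\square$

### 3.3 Two-way rounding

The next lemma is Knuth's theorem [6] with an objective, as in [13, Lemma 7.1].

**Lemma 3.2.** *Let $B$ be a finite set with two orders, let $\mathbf u\in[0,1]^B$ have an integer sum, and let $\mathbf w\in\mathbb R^B$. There is $\mathbf z\in\{0,1\}^B$ such that*

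- *$z(B)=u(B)$, and $z_i=u_i$ whenever $u_i\in\{0,1\}$;*
- *$z(P)<u(P)+1$ for every prefix $P$ of either order;*
- *$\mathbf w^{\mathsf T}\mathbf z\ge\mathbf w^{\mathsf T}\mathbf u$.*

*Proof.* Consider the polytope defined by $\lfloor u(P)\rfloor\le z(P)\le\lceil u(P)\rceil$ for all prefixes and all singletons $P$. These sets form a union of two laminar families, and the incidence matrix of such a union is totally unimodular [4]. The polytope is therefore integral, and it contains $\mathbf u$. Take a vertex maximizing $\mathbf w^{\mathsf T}\mathbf z$. $\square$

## 4 Folding and the lower bound 3/2

**Theorem 4.1.** *For every $\tau\in[0,1)$ and $\alpha>0$ there is a cell with rank gap $\tau$, spread $\rho<\alpha$, and*
$$C^\star>1+\frac\tau2-\alpha .$$
*In particular $C_{\rm cls}\ge\frac32$.*

The proof uses one operation repeatedly. It turns any interval system into a common-point system in which each old row is represented by a pair of new rows. These two rows share the old overload between them, but they also lose almost a full unit to rounding.

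### 4.1 The fold

Let $\mathcal S$ be an interval system with $N$ spine arcs, and let $n\ge2$. The *times* are $t=0,\dots,nN-1$, and time $t$ *belongs to* arc $\lfloor t/n\rfloor$ of $\mathcal S$. The *fold* of $\mathcal S$ has three kinds of terminals, each with two numbers $a_i$ and $b_i$.

- Each terminal of $\mathcal S$ keeps its demand and share, and has $a_i=n\ell_i$ and $b_i=nr_i+n-1$.
- For each time $t$ not divisible by $n$ there is a *clock* terminal with demand $1$, share $1/n$, $a_i=t$ and $b_i=t-1$.
- There is one *offset* terminal with demand $1$, an arbitrary share, $a_i=0$ and $b_i=-1$.

The new spine has $2nN$ arcs, and terminal $i$ receives the interval $[a_i,\;nN+b_i]$. Every interval contains arc $nN-1$, so the fold is common-point. The rows of arcs $t$ and $nN+t$ are, respectively,
$$L_t=\{i:a_i\le t\},\qquad L'_t=\{i:b_i\ge t\}.$$

**Lemma 4.2.** *Let $R_e$ be a row of $\mathcal S$ and let $\mathbf z$ be a routing of the fold. There are times $t,t'$ belonging to $e$ such that*
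$$E_{L_t}(\mathbf z)+E_{L'_{t'}}(\mathbf z)\ \ge\ T(\mathbf z)+E_{R_e}(\mathbf z)+1-\frac1n, \tag{1}$$
*where $T$ is summed over all terminals of the fold.*

*Proof.* Let $t'$ be any time belonging to $e$. Every terminal has $a_i\le b_i+1$, so it lies in $L_{t'}$ or in $L'_{t'}$. It lies in both exactly when $a_i\le t'\le b_i$, that is, when it is an old terminal in $R_e$. Hence, for every real vector $\mathbf u$ and all times $t,t'$ belonging to $e$,
$$E_{L_t}(\mathbf u)+E_{L'_{t'}}(\mathbf u)=T(\mathbf u)+E_{R_e}(\mathbf u)+\big(E_{L_t}(\mathbf u)-E_{L_{t'}}(\mathbf u)\big). \tag{2}$$

As $t$ runs from $ne$ to $ne+n-1$, each step adds exactly one clock terminal to $L_t$. This changes $E_{L_t}(\mathbf z)$ by $-1/n$ or by $1-1/n$. The $n$ values of $E_{L_t}(\mathbf z)$ are therefore distinct modulo $1$ and differ by multiples of $1/n$. So the largest exceeds the smallest by at least $(n-1)/n$. Take $t$ and $t'$ at these two extremes in (2). $\square$

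### 4.2 A linear inequality for unit demands

**Lemma 4.3.** *For all $n\ge2$ and $j\ge0$ there are an interval system $\mathcal S_j$ with unit demands and numbers $p_i\in[0,1]$ such that every routing satisfies*
$$U(\mathbf z)\ \ge\ \sum_ip_i(z_i-f_i)+h_j,\qquad h_j=\Big(1-\frac1n\Big)(1-2^{-j}).$$

*Proof.* Let $\mathcal S_0$ have one spine arc and one terminal, with share $\frac12$ and $p_1=1$. Let $\mathcal S_{j+1}$ be the fold of $\mathcal S_j$. Apply Lemma 4.2 to the most overloaded row of $\mathcal S_j$. By induction, every routing of $\mathcal S_{j+1}$ satisfies
$$2U(\mathbf z)\ \ge\ \sum_{\text{all }i}(z_i-f_i)+\sum_{\text{old }i}p_i(z_i-f_i)+h_j+1-\frac1n .$$
Divide by two. The old terminals get the coefficients $(1+p_i)/2$ and the new ones get $\frac12$. The constant becomes $(h_j+1-1/n)/2=h_{j+1}$. $\square$

### 4.3 The last fold

Lemma 4.3 by itself forces less than $1$, as it must for unit demands. We now perturb the demands so that one more fold makes every coefficient equal. The right-hand side then depends only on the rank, and the rank is an integer.

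*Proof of Theorem 4.1.* Fix $n$ and $j$, let $K$ be the number of terminals of $\mathcal S_j$, and let $M\ge2$. Place $M$ copies of $\mathcal S_j$ on consecutive disjoint parts of one spine. In every copy, give terminal $i$ the demand
$$d_i=1-\frac{p_i}M .$$
Fold this system. Choose the share of the last offset terminal so that the rank gap is $\tau$, and regard the result as a cell. It has $\delta\le1/M$ and $\sum_i\varepsilon_i\le K$, so $\rho\le\sqrt{K/M}$.

Let $\mathbf z$ be a routing. Within one copy, the change of demands moves each row overload by at most $K/M$. By Lemma 4.3, each copy $c$ has a row $R(c)$ with
$$E_{R(c)}(\mathbf z)\ge\sum_{i\in c}p_i(z_i-f_i)+h_j-\frac KM .$$
We have $\varepsilon_i=p_i/M$ on the copies and $\varepsilon_i=0$ on the terminals added by the last fold. Averaging over the copies therefore gives
$$\frac1M\sum_cE_{R(c)}(\mathbf z)\ \ge\ \sum_i\varepsilon_i(z_i-f_i)+h_j-\frac KM. \tag{3}$$

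Apply (1) to each row $R(c)$ and average. Since $d_i+\varepsilon_i=1$, we obtain
$$2U(\mathbf z)\ \ge\ \sum_i(z_i-f_i)+h_j+1-\frac1n-\frac KM .$$
If $\mathbf z$ is cost-good, the sum on the right is at least $\tau$. Hence
$$C^\star\ \ge\ \frac\tau2+\Big(1-\frac1n\Big)\big(1-2^{-j-1}\big)-\frac K{2M}.$$
Choose $n$ and $j$ large, and then choose $M$ large. $\square$

For instance, $n=10$, $j=4$, $\tau=0.99$ and $M=50K$ already give $C^\star>1.35>\frac43$.

### 4.4 Deletion stars on the same family

Suppose that $\sum_if_i$ is an integer. The *deletion-star residual* $B$ of [13, Definition 6.1] is the minimum of $\max_PE_P(\mathbf z-\boldsymbol\kappa)$, where $P$ ranges over the prefixes of both orders. The minimum is taken over routings $\mathbf z$ of rank $\sum_if_i+1$ and probability vectors $\boldsymbol\kappa$ supported on the late terminals of $\mathbf z$. The method of [13] bounds the overload by $1+B$. That paper proves $B\le\frac12$ when $\sum_if_i=k-2$, and its Appendix E leaves the general inequality $B\le\frac12$ as a conjecture. The general inequality is false.

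**Proposition 4.4.** *For every $\alpha>0$ there is a cell with $\sum_if_i\in\mathbb Z$, $\rho<\alpha$ and $B>1-\alpha$.*

*Proof.* Take the cell constructed above with $\tau=0$, and let $\mathbf u=\mathbf z-\boldsymbol\kappa$ attain $B$. Let $\kappa(c)$ be the mass of $\boldsymbol\kappa$ on copy $c$ and on the last-fold clock terminals whose times belong to arcs of that copy. Then $\sum_c\kappa(c)\le1$.

Apply (2) to $\mathbf u$, with the row $R(c)$ and the times $t,t'$ that were chosen for $\mathbf z$. This gives
$$2B\ \ge\ T(\mathbf u)+E_{R(c)}(\mathbf z)+1-\frac1n-\kappa(c).$$
Since $\mathbf z\ge\mathbf u$, we have $T(\mathbf u)+\sum_i\varepsilon_i(z_i-f_i)\ge\sum_i(u_i-f_i)=0$. Averaging over $c$ and using (3) yields
$$2B\ge h_j+1-\frac1n-\frac{K+1}M .$$
The right-hand side can be made arbitrarily close to $2$. $\square$

## 5 The matching ceiling

**Theorem 5.1.** *Every cell with spread $\rho\le\frac12$ and rank gap $\tau$ has a routing of rank $m$ whose overload on every arc is at most*
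$$1+\frac\tau2+5\rho .$$

Lemma 3.2 applied to the whole cell controls the number of late terminals in each prefix. It does not control their weight, because the deviations $\varepsilon_i$ may accumulate. Applied to a single block of Lemma 3.1, it controls both. The difficulty is that one prefix of $\sigma$ can cut through many blocks of $\pi$ and collect a unit of error from each.

We pay for these errors in advance. Wherever blocks interleave in $\sigma$, there is a transfer of share that lowers prefixes in *both* orders. A bounded amount of transfer per block is enough, and each unit transferred disturbs the weights by at most $\delta$.

Throughout this section, $B_1,\dots,B_b$ are the blocks of $\pi$ given by Lemma 3.1, and
$$X_j=B_1\cup\dots\cup B_j,\qquad Y_j=B_{j+1}\cup\dots\cup B_b .$$

### 5.1 The algorithm

*Step 1: share the rank gap between the two orders.* Start from $\mathbf f$ and raise coordinates, beginning with the last one in $\pi$ and moving backwards. Fill each coordinate to $1$ before passing to the next, and stop when $\tau/2$ has been added. Then do the same along $\sigma$. There is enough room because $m\le k$.

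The result $\mathbf g$ satisfies $\mathbf g\ge\mathbf f$ and $\sum_ig_i=m$. A filling pass enters a prefix of its own order only after everything outside that prefix is full. Hence every prefix $P$ of either order satisfies
$$g(P)-f(P)\le\frac\tau2\qquad\text{or}\qquad g_i=1\ \text{ for all } i\notin P. \tag{4}$$

Now set $\mathbf u=\mathbf g$. Call coordinate $i$ *alive* if $0<u_i<1$. A *transfer* from one alive coordinate to another lowers the first and raises the second by the same amount. It stops at the latest when one of the two becomes integral. In particular, a coordinate that is not alive never changes again.

*Step 2: lower the prefixes on which blocks interleave.* For $j=1,\dots,b-1$, perform the following round. Let $i$ be the $\sigma$-first alive coordinate of $X_j$, and let $i'$ be the $\sigma$-last alive coordinate of $Y_j$. While both exist and $i$ precedes $i'$ in $\sigma$, transfer from $i$ to $i'$, updating the two coordinates whenever one becomes integral. End the round early if the total amount transferred in it reaches $2$.

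*Step 3: make the block sums integral.* For $j=1,\dots,b-1$ in this order, perform the following round. Transfer from the $\sigma$-first alive coordinate of $B_j$ to the $\sigma$-last alive coordinate of $Y_j$, updating as before, until $u(B_j)$ is an integer.

These coordinates exist as long as $u(B_j)$ is not an integer. Indeed, the earlier blocks have integer sums and the total is $m$, so $u(Y_j)$ is then not an integer either. Each round transfers less than $1$, and later rounds do not touch $B_j$. At the end every block, including the last, has an integer sum.

*Step 4: round each block.* Apply Lemma 3.2 to each block, with the two induced orders and with $\mathbf w=\boldsymbol\varepsilon$. The resulting routing $\mathbf z$ has rank $m$.

### 5.2 The analysis

From now on, $\mathbf u$ denotes the vector at the end of Step 3. A prefix $P$ *splits* a block if that block has alive coordinates both inside and outside $P$.

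**Lemma 5.2.** *If a prefix $P$ of $\pi$ or $\sigma$ splits exactly $t$ blocks, then*
$$u(P)-g(P)\le\min\{1,\ 2-2t\}.$$

*Proof.* Every transfer moves mass to a later block of $\pi$. So a prefix of $\pi$ has $u(P)\le g(P)$, and it splits at most one block. This settles the claim for $\pi$.

Let $P$ be a prefix of $\sigma$. No transfer of Step 2 increases $u(P)$. Call $j$ *active* if, at the end of Step 2, both $X_j\cap P$ and $Y_j\setminus P$ contain an alive coordinate. These two coordinates were alive throughout round $j$ of Step 2. During that round, therefore, $i$ was always in $P$ and $i'$ was always outside $P$. So the round ended only when it had transferred $2$, and all of this mass left $P$. Thus **each active $j$ lowers $u(P)$ by $2$**.

Let $B_{j_1},\dots,B_{j_t}$ be the split blocks, with $j_1<\dots<j_t$. The indices $j_1,\dots,j_{t-1}$ are active. For each of them, its own block supplies an alive coordinate in $P$, and $B_{j_t}$ supplies one outside $P$. If no transfer of Step 3 increases $u(P)$, we get $u(P)-g(P)\le\min\{0,\,-2(t-1)\}$, which proves the claim.

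Otherwise, consider the first transfer of Step 3 that increases $u(P)$. Say it occurs in round $j$ and goes from $i\in B_j\setminus P$ to $i'\in Y_j\cap P$. By the choice of $i$ and $i'$, at this moment

- every alive coordinate of $B_j$ is outside $P$, and
- every alive coordinate of $Y_j$ is inside $P$.

All later rounds of Step 3 transfer within $Y_j$, so they do not change $u(P)$. Hence Step 3 raises $u(P)$ by less than $1$ in total.

Moreover, neither $B_j$ nor any later block is split. So if $t\ge1$, then $j_t<j$. The coordinate $i$ then lies in $Y_{j_t}\setminus P$ and was alive at the end of Step 2, so $j_t$ is active too. There are thus at least $t$ active indices, and $u(P)-g(P)\le1-2t$. $\square$

*Proof of Theorem 5.1.* Exit arcs have overload at most $1$, so it suffices to consider a prefix $P$ of either order. Let $P$ split $t$ blocks, and write
$$E_P(\mathbf z)=\sum_{i\in P}d_i(z_i-u_i)+\sum_{i\in P}d_i(u_i-g_i)+\sum_{i\in P}d_i(g_i-f_i).$$

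*The first sum.* Only alive coordinates contribute. We consider the blocks one at a time.

- A block with no alive coordinate in $P$ contributes $0$.
- A block $B$ whose alive coordinates all lie in $P$ contributes $z(B)-u(B)-\sum_{i\in B}\varepsilon_i(z_i-u_i)$. This is at most $0$ by Lemma 3.2.
- A split block $B$ meets $P$ in a prefix of an induced order, so it contributes at most $1+\varepsilon(B)\le1+2\rho$.

The first sum is therefore at most $t(1+2\rho)$.

*The second sum.* It equals $u(P)-g(P)+\sum_{i\in P}\varepsilon_i(g_i-u_i)$. Steps 2 and 3 transfer at most $3(b-1)$ in total. So the last term is at most $3(b-1)\delta\le3\rho$.

*The third sum.* It is at most $g(P)-f(P)$, since $\mathbf g\ge\mathbf f$ and $d_i\le1$.

Combining the three estimates,
$$E_P(\mathbf z)\ \le\ \big[\,t(1+2\rho)+u(P)-g(P)\,\big]+3\rho+g(P)-f(P). \tag{5}$$
By Lemma 5.2, the bracket is at most $1$ when $t=0$. When $t\ge1$, it is at most
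$$t(1+2\rho)+2-2t=1+2\rho-(t-1)(1-2\rho)\le1+2\rho .$$

If the first alternative of (4) holds, then (5) gives $E_P(\mathbf z)\le1+\tau/2+5\rho$. If the second holds, then no coordinate outside $P$ is ever alive. In that case $t=0$ and $u(P)=g(P)$, so (5) gives $E_P(\mathbf z)\le\tau+3\rho$, which is smaller. $\square$

Together with Theorem 4.1, this determines the constant.

**Corollary 5.3.** *As $r\downarrow0$, the supremum of $C^\star$ over cells with spread at most $r$ and rank gap $\tau$ tends to $1+\tau/2$. The supremum over all cells with spread at most $r$ tends to $\frac32$.*

## 6 Proper cells and the constant 3 − √3

Theorem 4.1 relies on intervals nested at many levels. This section determines what remains when nesting is forbidden.

In a proper cell, number the terminals $1,\dots,k$ so that both $\ell_i$ and $r_i$ are nondecreasing. Every row is then a prefix or a suffix of this numbering. All nonempty prefixes and suffixes occur as rows in the *staircase*, whose intervals are $[i-1,\;k+i-2]$.

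The staircase digraph is planar. Draw $v_0,\dots,v_{k-1}$ on one horizontal line and $v_k,\dots,v_{2k-1}$ on another. Put $t_i$ between $v_{i-1}$ and $v_{k+i-1}$, and route the arc $v_{k-1}v_k$ through the outer face.

### 6.1 A planar family

**Theorem 6.1.** *For every $C<3-\sqrt3$ there are staircase cells with two demand values, arbitrarily small spread, and $C^\star\ge C$. In particular, every constant that is valid for all planar instances is at least $3-\sqrt3$.*

*Proof.* We may assume $C>1$. For a large integer $n$, put $\delta=(2-C)/(n+1)$. The terminals, in order, are
$$H_0,\ G_1,\ H_1,\ G_2,\ \dots,\ G_{n-1},\ H_{n-1}.$$
The *heavy* terminals $H_j$ have demand $1$. The *light* terminal $G_j$ has demand $1-\delta$ and share $x_j=\delta(n-j)$. The spread is at most $\delta\sqrt n$, which tends to $0$.

As $n\to\infty$,
$$\delta\sum_jx_j=\delta^2\,\frac{n(n-1)}2\ \longrightarrow\ \frac{(2-C)^2}2 .$$
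This limit exceeds $C-1$ because $C<3-\sqrt3$. So for all large $n$ we can fix $\tau\in[0,1)$ with $\tau+\delta\sum_jx_j\ge C$.

Choose the shares of $H_{n-1},\dots,H_1$ in $[0,1)$, in this order, so that for every $j\ge1$
$$(1-\delta)\Big(1-\sum_{i\ge j}x_i\Big)-\sum_{i\ge j}f_{H_i}\ \equiv\ C\pmod 1. \tag{6}$$
Then choose the share of $H_0$ so that the rank gap is $\tau$.

Let $\mathbf z$ be cost-good, and let $\nu$ be the number of its late light terminals. Then
$$T(\mathbf z)=\sum_i(z_i-f_i)+\delta\sum_jx_j-\delta\nu\ \ge\ C-\delta\nu .$$
If $\nu=0$, the row containing all terminals has overload at least $C$.

Otherwise, let $G_j$ be the last late light terminal, so that $\nu\le j$. Let $P$ be the prefix ending at $G_j$, and let $Q$ be the suffix starting at $G_j$. Then
$$E_P(\mathbf z)+E_Q(\mathbf z)=T(\mathbf z)+(1-\delta)(1-x_j)\ \ge\ C-\delta j+1-\delta-x_j=2C-1 .$$
The only late light terminal in $Q$ is $G_j$, so (6) gives $E_Q(\mathbf z)\in C+\mathbb Z$. Either $E_Q(\mathbf z)\ge C$, or else $E_Q(\mathbf z)\le C-1$ and therefore $E_P(\mathbf z)\ge C$. $\square$

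### 6.2 The ceiling

**Theorem 6.2.** *Every proper cell with spread $\rho\le\frac12$ has a routing of rank $m$ whose overload on every arc is at most $3-\sqrt3+11\rho$.*

Along one order there is a whole circle of good roundings, indexed by a phase. Allowing the phase to vary in a window of width $w$ lets us favour light terminals, which lowers the total load. The same freedom costs $w$ in the range of the prefix errors. An averaging argument shows that some $w$ makes this trade worthwhile.

*Proof.* Put $\theta=2-\sqrt3$ and $C=1+\theta$, and note that $\theta^2-4\theta+1=0$. Let $F_t=f_1+\dots+f_t$. For $\varphi\in\mathbb R$, define
$$z^\varphi_t=\lfloor F_t+\varphi\rfloor-\lfloor F_{t-1}+\varphi\rfloor\in\{0,1\}.$$
As a function of $\varphi$, this has period $1$ and mean $f_t$. Take the blocks $B_1,\dots,B_b$ of Lemma 3.1 for the order $1,\dots,k$, and put
$$\gamma_j(\varphi)=\sum_{t\in B_j}\varepsilon_t(f_t-z_t^\varphi).$$
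Each $\gamma_j$ is a periodic step function with mean $0$ and $|\gamma_j|\le2\rho$.

*Choosing the width.* For $w\in[0,1]$, let
$$\mu_j(w)=\max_{a\in\mathbb R}\ \min_{\varphi\in[a-w,\,a]}\gamma_j(\varphi),\qquad \mu(w)=\sum_j\mu_j(w).$$
These functions are nonincreasing. If $\mu_j(w)>y$, then $\gamma_j>y$ on an interval of length $w$. So within one period, the set $\{\gamma_j>y\}$ has measure at least that of $\{w:\mu_j(w)>y\}$. This holds for every $y$, so $\int_0^1\mu_j\le\int_0^1\gamma_j=0$. Hence $\int_0^1\mu\le0$.

We claim that some $w\in[\theta,1]$ satisfies
$$\mu(w)\le2\theta-w. \tag{7}$$
If not, then by monotonicity $\mu>\theta$ on $[0,\theta]$ as well, and
$$\int_0^1\mu\ >\ \theta^2+\int_\theta^1(2\theta-w)\,dw=-\tfrac12(\theta^2-4\theta+1)=0,$$
a contradiction. Fix such a $w$.

*Choosing the phases.* Put $\Gamma_0=0$. For $j=1,\dots,b$, choose
$$\varphi_j\in[\,C-\Gamma_{j-1}-w,\ C-\Gamma_{j-1}\,]\quad\text{with}\quad\gamma_j(\varphi_j)\le\mu_j(w),$$
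and put $\Gamma_j=\Gamma_{j-1}+\gamma_j(\varphi_j)$. By (7), $\Gamma_b\le2\theta-w$. We also have $\varphi_1\in(0,2)$ and $|\varphi_{j+1}-\varphi_j|\le w+2\rho\le2$.

*Following the phases.* We define a routing $\mathbf z$ from left to right. Write $Z_t=z_1+\dots+z_t$. For $t\in B_j$, set $z_t=1$ exactly when $Z_{t-1}<\lfloor F_t+\varphi_j\rfloor$.

Consider the gap $|Z_t-\lfloor F_t+\varphi_j\rfloor|$, measured with the current phase. It starts at most $1$, and it grows by at most $2$ when the phase changes. Within a block it never grows, and it drops by one whenever $z_t\ne z_t^{\varphi_j}$. So there are at most $2b-1$ such disagreements. Their total $\varepsilon$-weight is at most $(2b-1)\delta\le3\rho$.

Let $D_t=\sum_{i\le t}\varepsilon_i(f_i-z_i)$. It follows that
$$|D_t-\Gamma_{j-1}|\le5\rho\quad(t\in B_j),\qquad D_k\le2\theta-w+3\rho. \tag{8}$$

The overload of the prefix $\{1,\dots,t\}$ is $A_t=Z_t-F_t+D_t$. We claim that
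$$\theta-w-5\rho\ \le\ A_t\ \le\ C+5\rho\qquad(0\le t\le k). \tag{9}$$
This holds for $A_0=0$ because $w\ge\theta$. Let $t\in B_j$ and argue by induction.

- *Upper bound.* If $Z_t\le\lfloor F_t+\varphi_j\rfloor$, then $A_t\le\varphi_j+\Gamma_{j-1}+5\rho\le C+5\rho$ by (8). Otherwise $z_t=0$, and so $A_t\le A_{t-1}$.
- *Lower bound.* If $Z_t\ge\lfloor F_t+\varphi_j\rfloor$, then $A_t\ge\varphi_j-1+\Gamma_{j-1}-5\rho\ge\theta-w-5\rho$. Otherwise $z_t=1$, and so $A_t\ge A_{t-1}$.

*Correcting the rank.* Put $T^*=1+2\theta-w$. Then $2\theta\le T^*\le C$ and $T^*-(\theta-w)=C$. We turn $\mathbf z$ into a routing $\mathbf z'$ of rank $m$, and denote its prefix overloads by $A'_t$. The suffix after position $t$ then has overload $A'_k-A'_t$.

If $Z_k\le m$, change the last $m-Z_k$ zeros of $\mathbf z$ to ones. This does not increase $D_k$, so (8) gives
$$A'_k\le\tau+D_k\le T^*+3\rho .$$
Prefixes ending before the first changed position are unaffected. From that position on, $\mathbf z'$ consists of ones, so $A'_t\le A'_k\le C+3\rho$. Finally $A'_t\ge A_t$ for all $t$, so by (9) every suffix has overload at most $C+8\rho$.

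If $Z_k>m$, change the last $Z_k-m$ ones of $\mathbf z$ to zeros. No prefix overload increases, and
$$A'_k\le A_k-(1-\delta)\le\theta+6\rho\le T^*+6\rho .$$
If $t$ precedes the first changed position, then $A'_t=A_t$, and (9) gives $A'_k-A'_t\le C+11\rho$. Every other suffix consists of zeros and has overload at most $0$.

Exit arcs have overload at most $1$, which completes the proof. $\square$

## 7 Discussion and open problems

For nearly equal demands, the constant $\frac32$ splits into two parts. Repeated folding uses up the full unit of slack that equal demands already require. A small perturbation of the demands then makes the remaining loss depend only on the rank. The integrality of the rank costs one more unit, which is shared between the two orders. Theorem 5.1 shows that, on cells, nothing else can be lost as the spread tends to zero. Theorems 6.1 and 6.2 show that without nesting only $2-\sqrt3$ of the additional $\frac12$ can be forced.

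**Open Problem 7.1 (arbitrary spread).** Prove or refute Conjecture 1.1. Even the finiteness of $C_{\rm cls}$ is open. Our proof of Theorem 5.1 fails for large spread because every unit transferred may change the weights by $\delta$.

**Open Problem 7.2 (arbitrary costs).** Does the ceiling $\frac32+o(1)$ for vanishing spread hold for every cost vector, or on every acyclic digraph? The transfers of Section 5 preserve the counting cost, but not a general one.

**Open Problem 7.3 (planar instances).** By Theorem 6.1 and [18], the optimal constant for planar digraphs lies in $[3-\sqrt3,\,2]$. Determine it.

## References

[1] Kristóf Bérczi, Siyue Liu, Victor Reis, and Jakub Tarnawski. Weighted equitability and matroid-constrained discrepancy, 2026. arXiv:2608.13983.

[2] Václav Chvátal. Edmonds polytopes and a hierarchy of combinatorial problems. *Discrete Mathematics*, 4(4):305–337, 1973.

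[3] Yefim Dinitz, Naveen Garg, and Michel X. Goemans. On the single-source unsplittable flow problem. *Combinatorica*, 19(1):17–41, 1999.

[4] Jack Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[5] Jingwei Ge, Na Xie, Li Li, and Jiayang Li. Goemans's unsplittable-flow conjecture: the anatomy of AI-assisted counterexample discovery, 2026. arXiv:2611.23244.

[6] Donald E. Knuth. Two-way rounding. *SIAM Journal on Discrete Mathematics*, 8(2):281–290, 1995.

[7] Nikhil Kumar and Chaitanya Swamy. Single-source minimum-cost unsplittable flow in general directed graphs, 2026. arXiv:2612.31717.

[8] Siyue Liu and Victor Reis. Weighted chairman assignment and flow-time scheduling. In *ITCS 2026*, volume 362 of *LIPIcs*, pages 98:1–98:18, 2026.

[9] William G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20(3):333–354, 1949.

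[10] Mohammed Majthoub Almoghrabi, Martin Skutella, and Philipp Warode. Integer and unsplittable multiflows in series-parallel digraphs. In *IPCO 2025*, volume 15620 of *LNCS*, pages 427–441, 2025.

[11] Sarah Morell and Martin Skutella. Single source unsplittable flows with arc-wise lower and upper bounds. *Mathematical Programming*, 192(1–2):477–496, 2022.

[12] Sergey Nikolenko. A planar lower bound $1.1397\ldots>9/8$ for cost-preserving single-source unsplittable flows. Zenodo preprint, doi:10.5281/zenodo.21701162, 2026.

[13] Sergey Nikolenko. Deletion-star ceilings and a $1.28249\ldots$ lower bound for cost-preserving single-source unsplittable flows. Preprint, July 31, 2026.

[14] Dmitry Rybin. A counterexample to Goemans' cost-preserving unsplittable flow conjecture. Announcement, July 22, 2026.

[15] Martin Skutella. Approximating the single source unsplittable min-cost flow problem. *Mathematical Programming*, 91(3):493–514, 2002.

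[16] Chaitanya Swamy, Vera Traub, Laura Vargas Koch, and Rico Zenklusen. Unsplittable cost flows from unweighted error-bounded variants. In *SOSA 2026*, pages 512–523. SIAM, 2026.

[17] Robert Tijdeman. The chairman assignment problem. *Discrete Mathematics*, 32(3):323–330, 1980.

[18] Vera Traub, Laura Vargas Koch, and Rico Zenklusen. Single-source unsplittable flows in planar graphs. In *SODA 2024*, pages 639–668, 2024.
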